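# Short Proofs of Certified Robustness against Adversarial Communication in Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that relies on its teammates' messages can be misled by an attacker who rewrites some of them. Sun et al. proposed the Ablated Message Ensemble (AME) as a defense, and certified both its actions and its rewards. We give a simpler proof of these certificates, with the same conditions and constants. One pigeonhole lemma yields both action certificates: it is applied to a single point for discrete actions, and to coordinate half-spaces for continuous actions. The continuous reward bound then follows by summing a one-step inequality, even when the agent and the attacker have memory. The savings are in the continuous case. The original arguments for discrete actions already take one step each, and we keep them.

## 1 Introduction

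In cooperative multi-agent reinforcement learning (MARL), messages let each agent use information that it cannot observe directly. They also give an attacker a way to steer the agent. The AME defense of Sun et al. [1] evaluates a base policy on every $k$-subset of the received messages and plays the plurality or the coordinate-wise median of the outputs. Their main theorems state that the resulting action is one the base policy could have chosen from clean messages or, for continuous actions, lies in the range of such choices. Guarantees on the long-term reward follow.

A short proof of these results faces three difficulties.

**Challenge I:** The median need not be an output of the base policy. The original proof therefore treats it separately, by first proving a probability bound for randomly subsampled ensembles.

**Challenge II:** The attacker can adapt over time. The original proof selects an optimal attacker and solves a recurrence for the distance between two value functions.

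**Challenge III:** The agent has memory, whereas the Bellman equations in that recurrence treat values as functions of the current state alone.

Our approach is to count the votes received by a *set* of actions, and to evaluate the *clean* value function along the *attacked* sequence of states. Both tools are classical (see Section 5). Applying them here gives the following.

**(1)** Both action certificates follow from one two-sentence lemma, with no sampling argument.

**(2)** The continuous reward certificate follows from one inequality and a telescoping sum. No optimal attacker, Bellman equation for the attacked process, or recurrence is needed.

**(3)** The same proof covers history-dependent agents and attackers.

The proofs are in Appendix B and invoke no result of [1]. The four certificates keep the numbers they have in the arXiv version of [1], to which all comparisons refer.

## 2 Communicative Multi-agent Reinforcement Learning (CMARL)

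**Environment.** There are $N$ agents. As in [1], we single out one agent, the victim, and fix the policies of the others. The victim then faces a state space $\mathcal S$, an action space $\mathcal A$, a bounded reward $R(s,a)$, a transition kernel $P$, and a discount factor $\gamma\in[0,1)$. Given the entire past, $s_{t+1}$ has law $P(\cdot\mid s_t,a_t)$. All maps are taken to be measurable.

**Histories and Messages.** The victim need not observe the state. It keeps a history $\tau$ of its own observations and actions, and at each step it is sent a list $\mathbf m=(m_1,\dots,m_n)$ of $n:=N-1$ messages. Observations and clean messages are possibly random functions of the states and actions so far. We regard all randomness of a run other than the state transitions as drawn in advance, and call it the *seed*.

**Values.** Write $V^\pi(s)$ for the expected discounted reward of a policy $\pi$ started at $s$. Let $V_{\max}:=\sup_{s,\pi}|V^\pi(s)|$, where $\pi$ ranges over all policies for $(P,R)$.

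## 3 Problem Formulation: Communication Attacks

**Assumption 3.1 (Attacking Power).** At each step, the received list $\mathbf m_{\rm adv}$ differs from the clean list $\mathbf m_{\rm benign}$ in at most $C<n/2$ positions.

There is no other restriction on the attacker $\nu$. It may use the whole past, randomize, and corrupt different positions at different steps.

## 4 Provably Robust Defense for CMARL

We recall the defense in Section 4.1, state its certificates in Section 4.2, and discuss partial sampling in Section 4.3.

### 4.1 Ablated Message Ensemble (AME)

Fix $1\le k\le n$ and a *message-ablation policy* $\hat\pi$, which maps a history and $k$ messages to an action.

**Definition 4.1 (Votes).** For a $k$-subset $I\subseteq\{1,\dots,n\}$, let $\mathbf m_I$ be the corresponding sublist of $\mathbf m$. The *vote* of $I$ on $\mathbf m$ is $\hat\pi(\tau,\mathbf m_I)$. There are $\binom nk$ votes, counted with multiplicity.

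When run on its own, $\hat\pi$ plays the vote of a uniformly random $I$ at each step.

**Definition 4.2 (Message-Ensemble Policy).** For discrete $\mathcal A$, the action $\tilde\pi(\tau,\mathbf m)$ is one with the most votes. For continuous $\mathcal A\subseteq\mathbb R^L$, it is the coordinate-wise median of the votes.

Ties may be broken arbitrarily. A median of a list is any number $x$ such that at least half of the entries are $\le x$ and at least half are $\ge x$. This includes the lower, upper and midpoint conventions.

### 4.2 Robustness Certificates of AME

Fix a step, and let $\tilde a:=\tilde\pi(\tau,\mathbf m_{\rm adv})$.

**Definition 4.3 (Benign Actions).** The set $\mathcal A_{\rm benign}$ consists of the votes on $\mathbf m_{\rm benign}$. Its elements are called *benign*.

From now on, votes are cast on $\mathbf m_{\rm adv}$ unless stated otherwise. Put

$$u_{\rm adv}:=\binom nk-\binom{n-C}{k}.$$

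**Lemma 4.4 (Benign Witness).** *Every set of actions that receives more than $u_{\rm adv}$ votes contains a benign action.*

#### 4.2.1 Certificates for Discrete Action Space

**Condition 4.5 (Confident Consensus).** The number $u_{\max}$ of votes for $\tilde a$ exceeds $u_{\rm adv}$.

**Theorem 4.6 (Action Certificate for Discrete Action Space).** *Condition 4.5 implies $\tilde a\in\mathcal A_{\rm benign}$.*

**Reward Certificate.** If the condition holds at every step, the attacker can only produce behavior that $\hat\pi$ could have produced without attack. Corollary A.1 gives the resulting bound.

#### 4.2.2 Certificates for Continuous Action Space

**Condition 4.7 (Dominating Benign Sample).** $\binom{n-C}{k}>\frac12\binom nk$, or equivalently, $u_{\rm adv}<\frac12\binom nk$.

**Theorem 4.8 (Action Certificate for Continuous Action Space).** *Condition 4.7 implies*

$$\tilde a\in\mathsf{Range}(\mathcal A_{\rm benign}):=\{a:\ \forall\, l\le L\ \ \exists\,\underline a,\overline a\in\mathcal A_{\rm benign}\text{ with }\underline a_l\le a_l\le\overline a_l\}.$$

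**Reward Certificate.** Suppose that actions in this range differ by at most $\epsilon_R$ in reward and by at most $\epsilon_P$ in transition law. Theorem A.3 shows that the attacked ensemble loses at most $(\epsilon_R+\gamma V_{\max}\epsilon_P)/(1-\gamma)$ relative to the clean value of $\hat\pi$.

### 4.3 Extension to Partial Samples

To save computation, the victim may poll only $D$ of the subsets. Sun et al. analyze this variant first and deduce Theorem 4.8 from it. Here it is not needed for the main theorems, and its guarantees are a by-product of Lemma 4.4 (Corollary A.4).

## 5 Related Work

**Certified Defenses in CMARL.** The algorithm, the conditions and the four certificates are due to Sun et al. [1], who build on the randomized ablation of Levine and Feizi [2]. The count in Lemma 4.4 and the proof of Corollary A.1 also come from [1]. Later accounts [3, 4] describe the action certificates, but we know of no later simplification of the proofs.

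**Medians and Voting.** That a corrupted minority cannot move a median outside the range of the honest values is a classical fact. Guarantees of this kind are standard in Byzantine agreement [5, 6]. Chiang et al. [7] use medians to certify regression. Hammoudeh and Lowd [8] reduce certified regression to voting by comparing the outputs of an ensemble with a threshold. Our half-space step is an instance of their idea, with the threshold placed at the median itself.

**Comparing Values.** The reward proof in [1] follows the usual recursive proof of the simulation lemma [9]. Russo and Proutiere [10] and Zhang et al. [11] bound the loss of value under observation attacks. Lobel and Parr [12] obtain a tight simulation lemma for Markov policies by tracking the overlap of state distributions. We use the telescoping sum behind the performance difference lemma of Kakade and Langford [13]. Hutter [14] passes from one-step losses to total losses for history-dependent processes. Fixing the seed is the familiar device of viewing a randomized strategy as a mixture of deterministic ones [15].

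## 6 Conclusion

The certificates of AME rest on two facts. A set of actions with more than $u_{\rm adv}$ votes contains a benign action, and a loss of at most $\delta$ per step adds up to at most $\delta/(1-\gamma)$. The table shows what this removes from the original proof.

| Certificate | Proof in [1] | Proof here |
|---|---|---|
| Discrete action | Pigeonhole | The same |
| Continuous action | A separate median property, a count of sampled subfamilies, and evaluation of the resulting binomial sum | The discrete pigeonhole, applied to half-spaces |
| Discrete reward | Inclusion of trajectories | The same |
| Continuous reward | An optimal attacker, two Bellman equations, a seven-step estimate of suprema, and a recurrence | One inequality, summed over time |

## References

[1] Y. Sun, R. Zheng, P. Hassanzadeh, Y. Liang, S. Feizi, S. Ganesh, F. Huang. Certifiably robust policy learning against adversarial communication in multi-agent systems. arXiv:2206.10158, 2022. Conference version in ICLR 2023.

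[2] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.

[3] Z. Zhao et al. Certified robustness for deep reinforcement learning: A survey. arXiv:2612.40271.

[4] Certified agentic integrity: Bounding how far misbehaving agents can steer an LLM team. arXiv:2612.43875.

[5] D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. Journal of the ACM, 1986.

[6] D. Stolz, R. Wattenhofer. Byzantine agreement with median validity. OPODIS, 2015.

[7] P. Chiang et al. Detection as regression: Certified object detection by median smoothing. NeurIPS, 2020.

[8] Z. Hammoudeh, D. Lowd. Reducing certified regression to certified classification for general poisoning attacks. SaTML, 2023.

[9] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.

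[10] A. Russo, A. Proutiere. Optimal attacks on reinforcement learning policies. arXiv:1907.13548.

[11] H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

[12] S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] M. Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341.

[15] H. W. Kuhn. Extensive games and the problem of information. Contributions to the Theory of Games II, 1953.

# Appendix

## A Additional Definitions and Analysis

### A.1 Reward in Discrete Action Space

A sequence $\zeta$ of states, observations, clean messages and actions is *feasible* for a run if each of its steps is possible in that run. Let $r(\zeta)$ be its discounted reward. Let $Z(\hat\pi)$ be the set of feasible sequences for $\hat\pi$ without attack, and $Z(\tilde\pi;\nu)$ the set for $\tilde\pi$ under attacker $\nu$.

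**Corollary A.1 (Reward Certificate for Discrete Action Space).** *If Condition 4.5 holds at every step under $\nu$, then*

$$\inf_{\zeta\in Z(\tilde\pi;\nu)}r(\zeta)\ \ge\ \inf_{\zeta\in Z(\hat\pi)}r(\zeta).$$

### A.2 Reward in Continuous Action Space

As in the proof in [1], let $\mathcal A_s$ denote the benign range at state $s$. We use only that $\mathcal A_s\supseteq\mathsf{Range}(\mathcal A_{\rm benign})$ whenever the current state is $s$, whatever happened before.

**Definition A.2 (Dynamics Discrepancy).** Let $\epsilon_R,\epsilon_P$ be the least numbers such that, for every $s$ and all $a,b\in\mathcal A_s$,

$$|R(s,a)-R(s,b)|\le\epsilon_R,\qquad \|P(\cdot\mid s,a)-P(\cdot\mid s,b)\|_1\le\epsilon_P.$$

**Theorem A.3 (Reward Certificate for Continuous Action Space).** *Let $V^{\hat\pi}$ be the value of $\hat\pi$ without attack, and $\tilde V^{\tilde\pi}_\nu$ the value of $\tilde\pi$ under attacker $\nu$. If Condition 4.7 holds, then for every state $s$ and every $\nu$ satisfying Assumption 3.1,*

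$$\tilde V^{\tilde\pi}_\nu(s)\ \ge\ V^{\hat\pi}(s)-\frac{\epsilon_R+\gamma V_{\max}\epsilon_P}{1-\gamma}.$$

**Remark.** Attaching the range to the state is essential. The bound would be false if Definition A.2 compared only actions arising from the same history.

To see this, take $n=3$, $C=k=1$, $\gamma>0$ and $\mathcal A=[0,1]^3$. Let the observed states run through $0,1,2,2,\dots$ regardless of the actions, and let all rewards vanish except $R(1,a)=a_1$. At state $0$, let the clean votes be the unit vectors $e_1,e_2,e_3$, whose median is $\mathbf 0$. At state $1$, let $\hat\pi$ ignore the messages, playing $\mathbf 0$ if the previous action was $\mathbf 0$ and $e_1$ otherwise. Both discrepancies vanish within each history. Yet $\hat\pi$ earns $\gamma$ and $\tilde\pi$ earns $0$, even without attack.

### A.3 AME with Partial Samples

After the messages arrive, draw $D$ of the $k$-subsets uniformly without replacement, and compute $\tilde a$ and $u_{\max}$ from their votes only. Let $J$ have the hypergeometric law

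$$\Pr[J=j]=\binom{u_{\rm adv}}{j}\binom{n_1-u_{\rm adv}}{D-j}\Big/\binom{n_1}{D},\qquad n_1:=\binom nk.$$

**Corollary A.4 (Partial Samples).**

*(i) For discrete actions, $\tilde a$ is benign whenever $u_{\max}>u_{\rm adv}$. Moreover, for every fixed $u$,*

$$\Pr[u_{\max}\ge u\text{ and }\tilde a\notin\mathcal A_{\rm benign}]\le\Pr[J\ge u].$$

*(ii) For continuous actions, $\tilde a\in\mathsf{Range}(\mathcal A_{\rm benign})$ with probability at least $\Pr[J<D/2]$.*

**Remark.** These are the probabilities in Theorems A.4 and A.5 of [1]. We fix the threshold $u$ in (i) because $u_{\max}$ itself depends on the sample.

## B Technical Proofs

**Proof of Lemma 4.4.** Choose $n-C$ positions whose messages are unaltered. Each of their $\binom{n-C}{k}$ subsets of size $k$ casts a benign vote, so at most $u_{\rm adv}$ votes are not benign. ∎

### B.1 Proofs in Discrete Action Space

**Proof of Theorem 4.6.** Apply Lemma 4.4 to the set $\{\tilde a\}$. ∎

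**Proof of Corollary A.1.** By Theorem 4.6, each action of the attacked run is the vote of some subset on the clean messages, and $\hat\pi$ may draw that subset. The attack affects states, observations and clean messages only through the victim's actions. Hence $Z(\tilde\pi;\nu)\subseteq Z(\hat\pi)$. ∎

### B.2 Proofs in Continuous Action Space

**Proof of Theorem 4.8.** For every coordinate $l$, the sets $\{a:a_l\le\tilde a_l\}$ and $\{a:a_l\ge\tilde a_l\}$ each receive at least $\frac12\binom nk>u_{\rm adv}$ votes. By Lemma 4.4, each contains a benign action. ∎

**Proof of Theorem A.3.** Put $\delta:=\epsilon_R+\gamma V_{\max}\epsilon_P$, and fix the seed of the clean run of $\hat\pi$. Replaying that run along any state path $h=(s_0,\dots,s_t)$ determines its current action $b(h)\in\mathcal A_{s_t}$. Let $W(h)$ be the expected discounted reward of following $b$ from $h$ onward. This is the value of a policy started at $s_t$, so $|W|\le V_{\max}$. By Definition A.2, every $a\in\mathcal A_{s_t}$ satisfies

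$$
\begin{aligned}
W(h)&=R(s_t,b(h))+\gamma\int W(h,s')\,P(\mathrm ds'\mid s_t,b(h))\\
&\le R(s_t,a)+\gamma\int W(h,s')\,P(\mathrm ds'\mid s_t,a)+\delta .
\end{aligned}
$$

Now let $h_t$ and $a_t$ be the state path and the action at time $t$ of the *attacked* run started at $s$. Theorem 4.8 gives $a_t\in\mathcal A_{s_t}$, so taking expectations over this run yields

$$\mathbb E\,W(h_t)-\gamma\,\mathbb E\,W(h_{t+1})\le\mathbb E\,R(s_t,a_t)+\delta .$$

Multiply by $\gamma^t$ and sum over $t\ge0$. Since $W$ is bounded, the left side telescopes to $W(s)$, giving

$$W(s)\le\tilde V^{\tilde\pi}_\nu(s)+\frac{\delta}{1-\gamma}.$$

The average of $W(s)$ over the fixed seed is $V^{\hat\pi}(s)$. ∎

### B.3 Proof for Partial Samples

**Proof of Corollary A.4.** Choose $n-C$ unaltered positions before sampling, and let $J$ count the sampled subsets not contained in them. Then $J$ has the stated law, $J\le u_{\rm adv}$, and at most $J$ sampled votes are not benign. Thus Lemma 4.4 holds for the sampled votes with $J$ in place of $u_{\rm adv}$. The proof of Theorem 4.6 therefore applies whenever $u_{\max}>J$, which gives (i). The proof of Theorem 4.8 applies whenever $D/2>J$, which gives (ii). ∎
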